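# Sequential Information Design with a Redacted Log: A Square-Root Law for Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns to persuade must allow for its error in estimating the prior. In the Markov persuasion process (MPP) of Wu et al., it does so through pessimism, at a regret of order $\sqrt T/(p_0D)$, where $p_0D$ measures how strictly the receivers can prefer each action. Such a sender could publish her entire interaction log and remain persuasive. We ask how much of the log she must withhold to escape the factor $1/(p_0D)$.

The answer is about $\sqrt T$ of the $T$ episodes. We give an algorithm that seals this many episodes, up to logarithmic factors, and publishes all the others truthfully and at once. It persuades receivers who know the true model and read the log, and its regret is only polylogarithmic in $1/(p_0D)$. It applies to tabular MPPs and to linear MPPs with Gaussian contextual priors. Conversely, sealing fewer than $c\sqrt T$ episodes leaves a regret of $\Omega(\min\{T,\sqrt T/(p_0D)\})$. In the tabular case we locate the threshold at $\min\{T,\sqrt{T\log(1/D)}\}$ for every $D$, up to factors logarithmic in $T$ alone.

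## 1 Introduction

In Bayesian persuasion [11], the sender's advantage is that she sees the current outcome. A sender who learns has a second possible advantage, which is her data. Consider a ride-sharing platform that advises drivers where to wait. Most of its past advice, and the demand that followed, becomes known through drivers' forums and reporting requirements. The platform cannot falsify this record, but it may be able to keep a few entries confidential.

Wu et al. [14] model such a platform as a Markov persuasion process. Their algorithm, OP4, uses only schemes that are persuasive for every prior in a confidence region. This pessimism works even when the whole history is public, but it is expensive when receivers are nearly indifferent. The regret grows as $1/\gamma$, where $\gamma=p_0D$ is the regularity margin. As Bacchiocchi et al. [2] observe, this factor can be exponentially large.

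This leads to our question: *how many records must the sender seal before secrecy can replace pessimism?* One might expect that sealing a vanishing fraction of the records hides a vanishing fraction of what she knows. In fact, about $\sqrt T$ well-chosen records can hide half of it.

### 1.1 Our Results and Contributions

For tabular MPPs with all parameters other than $T$ and $D$ fixed, the picture is as follows.

| Expected sealed episodes | Regret | Source |
|---|---|---|
| $0$ | $\tilde O(\sqrt T/\gamma)$ | [14] |
| at most $c\sqrt T$ | $\Omega(\min\{T,\sqrt T/\gamma\})$ | Theorem 4(a) |
| $O(\sqrt{T\log(T/\gamma)})$ | $\tilde O(\sqrt{T\log(1/\gamma)})$ | Theorem 1 |
| at most $cT$, when $\gamma=0$ | $\Omega(T)$ | Theorem 4(b) |

For linear MPPs with Gaussian priors and adversarial contexts, Theorem 2 replaces the bound $\tilde O(d_\phi d_\psi^{3/2}H^2\sqrt T/\gamma)$ of [14] by
$$\tilde O\Big(\big(d_\psi^{3/2}+d_\phi\log^{3/2}(1/\gamma)\big)H^2\sqrt T\Big).$$

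The algorithm announces an estimate of the prior and seals just enough outcomes that the remaining ones follow this estimate. The whole log is then extremely close in total variation to that of an MPP whose prior is known. Any learner for known priors can therefore do the exploration.

The lower bound shows that a sender who persuades well and seals too little would produce a log that says more about the prior than her own data does.

### 1.2 Related Work

**Persuasion with an unknown prior.** Zu, Iyer and Xu [15] introduced robustness against estimation error and proved an $\Omega(\sqrt T)$ lower bound. Their upper bound, like that of [14], is polynomial in the inverse margin. Bacchiocchi et al. [2] dispense with the margin by tolerating violations of persuasiveness. Li and Lin [13] obtain logarithmic regret without state transitions by probing the receivers' responses, which amounts to issuing recommendations that may be disobeyed. We require that, with high probability, every recommendation is persuasive.

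**Hidden history.** Iyer, Xu and Zu [9] study receivers who see the history of a known Markov model with a lag. Immorlica et al. [8] induce exploration by showing agents subhistories fixed in advance. Closest in technique are Dughmi and Xu [6], who hide the current outcome among fresh private samples, so that its conditional law is the empirical distribution. Our tabular algorithm uses their observation. The additional difficulty here is that the same data must serve for $T$ episodes while almost all of it, and the actions it influenced, is published.

**Sampling.** We use von Neumann's rejection sampling in its approximate form (see [5]), conditioning on a sufficient statistic (see [3]), and the splitting of Gaussian data into independent parts (see [12]). Dwivedi et al. [7] thin a stream from a known source to reduce its discrepancy. We borrow the name "square-root law" from covert communication [4].

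## 2 Preliminaries

### 2.1 Basics of Markov Persuasion Processes

We follow [14]. There are $T\ge2$ episodes of $H$ steps. Episode $t$ starts from a state $s_1^t$ with contexts $C^t=(c_h^t)_{h\le H}$. At step $h$, the sender sees a fresh outcome $\omega\sim\mu_h^t:=\mu_h(\cdot\mid c_h^t)$ and recommends an action $a$ from a finite set $\mathcal A$ to a new receiver. The receiver gets $u_h(s,\omega,a)\in[0,1]$, the sender gets $v_h(s,\omega,a)\in[0,1]$, and the state moves according to $P_h(\cdot\mid s,\omega,a)$. The sender knows $u$, but not $v$, $P$ or $\mu$.

A scheme $\pi$ lies in $\operatorname{Pers}(\mu,u_h)$ if, for all $s,a,a'$,
$$\int\pi(a\mid s,\omega)\,[u_h(s,\omega,a)-u_h(s,\omega,a')]\,\mu(d\omega)\ge0 .$$
Let $\operatorname{OPT}_h(\mu;Q)(s)$ be the maximum of $\mathbb E_{\omega\sim\mu,\,a\sim\pi}Q(s,\omega,a)$ over such schemes. The optimal value satisfies $V_h^*=\operatorname{OPT}_h(\mu_h^t;v_h+P_hV_{h+1}^*)$ with $V^*_{H+1}=0$. As in [14], we assume an oracle that returns a measurable maximizer.

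An instance is **$(p_0,D)$-regular** if, at every step, state and context, each action beats all others by at least $D$ with probability at least $p_0$. Put $\gamma=p_0D$. Let $\pi^0$ be the fully revealing scheme, which recommends the receiver's best action. Under the true prior, $\pi^0$ satisfies each constraint with $a\ne a'$ with slack at least $\gamma$. Our algorithm takes $\gamma$, or a lower bound on it, as input.

### 2.2 Linear Parameterization and Priors

We use the usual normalization of linear models. A feature map $\psi(s,\omega,a)\in\mathbb R^{d_\psi}$ with $\|\psi\|\le1$ is known. For every bounded $V$, we have $v_h+P_hV=\psi^\top q$ for some $q$ with $\|q\|\le\sqrt{d_\psi}(1+\|V\|_\infty)$. We consider two settings.

- **Tabular.** The spaces are finite, $d_\psi=|\mathcal S||\Omega||\mathcal A|$, and there are no contexts. As in [15], $\mu_h(\omega)\ge p_{\min}$ for a known $p_{\min}>0$.
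- **Gaussian.** We have $\mu_h(\cdot\mid c)=\mathcal N(\phi(c)^\top\theta_h,1)$, where $\phi(c)\in\mathbb R^{d_\phi}$ is known and $\|\phi(c)\|,\|\theta_h\|\le1$.

For finite measures, write $\operatorname{ex}(\alpha,\beta)=\int(\alpha-\beta)_+$. The notation $\tilde O$ hides logarithms of $T$, $H$ and the dimensions, but never of $\gamma$.

## 3 Markov Persuasion Processes with a Public Log

The sender commits to a learning algorithm, which may use private coins. A public log evolves as follows.

1. At the start of an episode, an adversary reads the log, chooses $(s_1^t,C^t)$ and appends it.
2. Each receiver sees the log, the current state and his recommendation, and then acts.
3. The sender then either appends the true record $(s_h,\omega_h,a_h,v_h,s_{h+1})$ or **seals** it, leaving a visible blank. She may also append messages.

Receivers know the true model and the algorithm, so they can draw inferences from the blanks. Let $\mathcal I_h^t$ consist of the log and the state at step $(t,h)$. The algorithm is **persuasive with probability $1-\epsilon$** if, in every instance under consideration, with at least this probability
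$$\mathbb E\Big[\mathbf 1\{a_h^t=a\}\big(u_h(s_h^t,\omega_h^t,a)-u_h(s_h^t,\omega_h^t,a')\big)\,\Big|\,\mathcal I_h^t\Big]\ge0\quad\text{for all }t,h,a,a'.\tag{1}$$
As in [14, 15], probabilities are computed with obedient receivers.

We measure two costs. The first is $N$, the expected number of episodes that contain a sealed record. The second is
$$\operatorname{Reg}=\mathbb E\sum_{t}\Big[V_1^*(s_1^t;C^t)-\sum_hv_h^t\Big].$$
OP4 is an algorithm in this model with $N=0$. Sealing does not change the benchmark, because under (1) the conditional law of $(\omega_h^t,a_h^t)$ is that of an ordinary persuasive scheme.

## 4 Reinforcement Learning in MPPs by Sealing

### 4.1 Algorithm

A sender who knew $\mu$ could make the published outcomes follow an estimate $\hat\mu$ by rejection sampling. In place of $\mu$, our sender uses the conditional law of the outcome given a secret sufficient statistic. She can compute this law exactly without knowing the prior.

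For each step $h$ she keeps such a statistic $X_h$, which we call a **vault**. It supports two operations, specified for each setting below.

- A **deposit** turns $(X,\omega)$ into $X^+$ and returns a distribution $\nu$ determined by $X^+$.
- A **withdrawal** randomly splits $X^+$ into a new vault $X'$ and a public message $y$.

The log determines an estimate $\hat\mu_h^t$ and a rate $\delta_h^t\in[0,1]$. The sender also runs a learner for MPPs with known priors, namely the optimistic value iteration of Lemma 9.

> **Algorithm 1.** In episode $t$:
>
> 1. Compute $(\hat\mu_h^t,\delta_h^t)_{h\le H}$. Give the estimates to the learner and obtain a policy with $\pi_h^t\in\operatorname{Pers}(\hat\mu_h^t,u_h)$. Declare the episode *open*.
> 2. For $h=1,\dots,H$:
>    - Observe $\omega$, deposit it in $X_h$, and obtain $\nu$.
>    - Toss a coin with heads probability $1/T$. On heads, close the episode. On tails, an open episode stays open with probability $\min\{1,(1-\delta_h^t)\hat\mu_h^t(\omega)/\nu(\omega)\}$.
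>    - If the episode is open, recommend according to $\pi_h^t$ and publish the record. Otherwise recommend according to $\pi^0$ and seal it.
>    - Make a withdrawal from $X_h$ and publish $y$.
> 3. If the episode is still open, give its trajectory to the learner.

A record is sealed only when the receiver was told his best action. The coin is the only remaining pessimism, and its bias does not depend on $\gamma$. Throughout, we set
$$\eta=\frac{\gamma}{4H^3T^4}.$$

### 4.2 Warm-up: The Tabular MPP

The vault is an urn, initially empty. A deposit adds $\omega$ to the urn, and $\nu$ is the urn's empirical distribution, including $\omega$. In even episodes, a withdrawal removes a uniformly random ball and publishes its value. In odd episodes it does nothing.

Let $\hat\mu_h^t$ be the empirical distribution of the $n_t=\lfloor(t-1)/2\rfloor$ withdrawn balls, and set
$$\iota=\log\frac{4|\Omega|}{\eta},\qquad\delta_h^t=\min\Big\{1,\,2\sqrt{3\iota/(n_tp_{\min})}\Big\}.$$
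When $n_t=0$, take $\hat\mu_h^t$ uniform and $\delta_h^t=1$.

**Theorem 1.** *In $(p_0,D)$-regular tabular MPPs, Algorithm 1 is persuasive with probability $1-1/(HT)$, and*
$$N=O\big(H\sqrt{T\iota/p_{\min}}\big),\qquad\operatorname{Reg}\le\tilde O\big(d_\psi^{3/2}H^2\sqrt T\big)+O\big(H^2\sqrt{T\iota/p_{\min}}\big).$$

## 5 The Square-Root Law in the Contextual MPP

### 5.1 Upper Bound

With adversarial contexts, the sender may never see two outcomes from the same prior. We therefore replace the urn by the sufficient statistic of linear regression. Fix $h$, write $\phi^t=\phi(c_h^t)$, and put
$$\Sigma^t=\eta^2I+\tfrac12\sum_{\tau<t}\phi^\tau(\phi^\tau)^\top,\qquad\Sigma^+=\Sigma^t+\phi^t(\phi^t)^\top,\qquad\ell=(\phi^t)^\top(\Sigma^+)^{-1}\phi^t<1 .$$
The vault starts at $X\sim\mathcal N(0,\eta^2I)$.

- **Deposit.** Set $X^+=X+\phi^t\omega$, $\tilde m=(\phi^t)^\top(\Sigma^+)^{-1}X^+$ and $\nu=\mathcal N(\tilde m,1-\ell)$.
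- **Withdrawal.** Draw $y^t\sim\mathcal N(\tilde m,2-\ell)$ and set $X'=X^+-\frac12\phi^ty^t$.
- **Estimate.** Set $\hat\theta=\frac12(\Sigma^t)^{-1}\sum_{\tau<t}\phi^\tau y^\tau$. Let $\hat m$ be the multiple of $1/T$ in $[-1,1]$ nearest to $(\phi^t)^\top\hat\theta$, and let $\hat\mu_h^t=\mathcal N(\hat m,1)$.

For the rate, let $\iota=\log(6/\eta)$ and $r=\sqrt{2\iota}$, and set
$$w=\|\phi^t\|_{(\Sigma^t)^{-1}},\qquad\varepsilon=(\beta+r)w+2/T,\qquad\delta_h^t=\min\{1,4r\varepsilon\}.$$
Here $\beta=1+\sqrt{2\iota+d_\phi\log(1+T/\eta^2)}$. If the contexts are fixed in advance, we may take $\beta=1+r$.

**Theorem 2.** *In $(p_0,D)$-regular linear MPPs with Gaussian priors, Algorithm 1 is persuasive with probability $1-1/(HT)$, and*
$$N=O\big(Hd_\phi\sqrt T\,\iota^{3/2}\big),\qquad\operatorname{Reg}\le\tilde O\big(d_\psi^{3/2}H^2\sqrt T\big)+O\big(H^2d_\phi\sqrt T\,\iota^{3/2}\big).$$
*If the contexts are fixed in advance, $d_\phi$ improves to $\sqrt{d_\phi}$ in both bounds.*

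The result extends to the other link function named in [14].

**Corollary 3.** *Suppose the Gaussian mean is $f(\phi(c)^\top\theta_h)$ with $f$ the logistic function. Then Theorem 2 holds with $d_\phi$ replaced by $\binom{d_\phi+O(\iota)}{d_\phi}$. For fixed $d_\phi$, the dependence on $1/\gamma$ remains polylogarithmic.*

### 5.2 Lower Bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $0<p_0\le1/8$, $0\le D\le1/2$, and $T=dn$ with $n\ge1000$. There is a family of $(p_0,D)$-regular Gaussian instances with $d_\phi=d$, $H=1$, one state, three actions, known utilities and fixed contexts. On one member of the family, every algorithm that is persuasive with probability $0.99$ throughout the family satisfies the following.*

*(a) If $N\le c\sqrt{dT}$, then $\operatorname{Reg}\ge c\min\{T,\sqrt{dT}/\gamma\}$.*

*(b) Let $k$ be an integer with $\log n\le k\le n$ and $\gamma\le(10k)^{-2k}$. If $N\le c\sqrt{kdT}$, then $\operatorname{Reg}\ge cT$.*

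*For $d=1$, the same holds for a tabular family with three outcomes and $p_{\min}=2p_0$.*

For fixed contexts and $H=1$, part (a) and Theorem 2 place the threshold at $\sqrt{d_\phi T}$, up to powers of $\iota$.

In the tabular case we also obtain the dependence on $D$. Fix the other parameters and put
$$N^*=\min\{T,\sqrt{T\log(1/D)}\}.$$
By Theorem 1, sealing $O(N^*\sqrt{\log T})$ episodes gives regret $\tilde O(N^*)$. Sealing at most a small multiple of $N^*/\log T$ leaves regret $\Omega(\min\{T,\sqrt T/D\})$. To see this, take $k=\min\{T,\lfloor\log(1/\gamma)/(2\log(10T))\rfloor\}$, and use (b) if $k\ge\log T$ and (a) otherwise.

## 6 Proofs and Technical Highlights

### 6.1 Proof of Theorems 1 and 2

We assign each vault a **nominal law**. For the urn, it is the law of an i.i.d. sample from $\mu_h$ of the current size. For the Gaussian vault, it is $\mathcal N(\Sigma^t\theta_h,\Sigma^t)$.

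We compare Algorithm 1 with an **ideal process**, whose expectations are written $\tilde{\mathbb E}$. It has the same adversary and learner, and differs in three ways.

- The vaults start independently from their nominal laws.
- Each deposit uses a phantom outcome drawn from $\mu_h^t$, which plays no other role.
- Independently of the vaults, an open episode stays open at step $h$ with probability $(1-1/T)(1-\delta_h^t)$. If it does, the recorded outcome is drawn from $\hat\mu_h^t$, and the action and next state are drawn from $\pi_h^t$ and $P_h$.

The next lemma, proved in Appendix A.1, contains everything we need about the two vaults.

**Lemma 5 (Vaults).** *The following hold in both settings.*

*(i) The initial vault is within total variation $\eta$ of its nominal law.*

*(ii) Suppose $X$ has its nominal law and $\omega\sim\mu_h^t$ is independent of it. Then $\nu$ is the conditional law of $\omega$ given $X^+$. Moreover, $X'$ has the next nominal law and is independent of $y$.*

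*(iii) Both $\tilde{\mathbb E}\operatorname{ex}((1-\delta_h^t)\hat\mu_h^t,\nu)$ and $\tilde{\mathbb E}\operatorname{ex}((1-\delta_h^t)\mu_h^t,\hat\mu_h^t)$ are at most $\eta$.*

*(iv) We always have $\sum_{t,h}\delta_h^t\le\Delta$, for a number $\Delta$ of the order claimed for $N$ in Theorem 1 or 2.*

By (ii) and induction, in the ideal process the vaults are independent and have their nominal laws *conditionally on the log so far*. This is why a vault can be reused.

**Lemma 6 (Simulation).** *The real and ideal logs are within total variation $2HT\eta$.*

*Proof.* Fix the adversary's coins. Both processes are then Markov chains on the tuple (log, $X_1,\dots,X_H$). Indeed, the learner's data and the state of an open episode are in the log. The states of a closed episode affect neither the log nor the vaults.

Let $K_j,\tilde K_j$ be the kernels of the $j$-th step, and let $\lambda_j,\tilde\lambda_j$ be the laws after it. Kernels contract total variation, so
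$$\operatorname{TV}(\lambda_j,\tilde\lambda_j)\le\operatorname{TV}(\lambda_{j-1},\tilde\lambda_{j-1})+\operatorname{TV}(\tilde\lambda_{j-1}K_j,\tilde\lambda_{j-1}\tilde K_j).$$

In the last term, both kernels act on the ideal law. Condition on the log and the other vaults, so that $X_h$ has its nominal law. If the episode is already closed, the kernels agree. Otherwise let $O$ be the published outcome, or a blank, and put $q=(1-\delta_h^t)\hat\mu_h^t$.

The variable $X^+$ has the same law under both kernels. Given $X^+$, the law of $O$ restricted to $\Omega$ is $(1-1/T)\min\{q,\nu\}$ under $K_j$, by Lemma 5(ii). Under $\tilde K_j$ it is $(1-1/T)q$. These two laws of $O$ are within total variation $\operatorname{ex}(q,\nu)$.

The rest of the step applies one and the same kernel to $(X^+,O)$. By Lemma 5(iii), each of the $HT$ steps therefore adds at most $\eta$. The initial distance is at most $H\eta$. ∎

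Lemma 6 is an unconditional statement, whereas each receiver conditions on the log. The coin bridges this gap.

**Lemma 7 (Persuasiveness).** *Condition (1) holds with probability at least $1-1/(HT)$.*

*Proof.* Fix $(t,h)$. Let $B$ be the set of values of $\mathcal I_h^t$ at which (1) fails. On $B$, let $(a,a')$ be the first violating pair, so that $a\ne a'$. Put
$$Z=\mathbf 1_B\,\mathbf 1\{a_h^t=a\}\,\big(u_h(s_h^t,\omega_h^t,a)-u_h(s_h^t,\omega_h^t,a')\big).$$
Then $\mathbb EZ\le0$. We split this expectation over three events.

- *The coin at $(t,h)$ shows heads.* The coin is independent of $(\mathcal I_h^t,\omega_h^t)$, and the sender uses $\pi^0$. This contributes at least $\gamma\,\mathbb P(B)/T$.
- *The coin shows tails and the record is sealed.* The recommendation is a best action, so $Z\ge0$.
- *The record is published.* The variable $Z\mathbf 1\{\text{published}\}$ is a function of the log with values in $[-1,1]$. Its ideal expectation is nonnegative because $\pi_h^t\in\operatorname{Pers}(\hat\mu_h^t,u_h)$. By Lemma 6, its real expectation is at least $-4HT\eta$.

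Hence $\mathbb P(B)\le4HT^2\eta/\gamma=(HT)^{-2}$. A union bound over $(t,h)$ completes the proof. ∎

Next we bound the cost of planning with the estimate. The mixing step below is the one used in [14]. Here $1/\gamma$ multiplies only the excess $\xi$, which is tiny in our application.

**Lemma 8 (Sensitivity).** *Let $\mu$ be $(p_0,D)$-regular, $0\le Q\le H$, and $\xi=\operatorname{ex}((1-\delta)\mu,\hat\mu)$. Then*
$$\operatorname{OPT}_h(\hat\mu;Q)\ge\operatorname{OPT}_h(\mu;Q)-H(\delta+2\xi/\gamma).$$

*Proof.* We may assume $\delta+\xi/\gamma<1$. Let $\pi^*$ be optimal for $\mu$, and put $x=\xi/((1-\delta)\gamma)$ and $\pi'=(1-x)\pi^*+x\pi^0$. Under the measure $(1-\delta)\mu$, every constraint of $\pi'$ with $a\ne a'$ has slack at least $\xi$.

The measure $\zeta=\min\{(1-\delta)\mu,\hat\mu\}$ is obtained from $(1-\delta)\mu$ by removing mass $\xi$. So $\pi'$ is persuasive under $\zeta$. Now follow $\pi'$ with probability $(d\zeta/d\hat\mu)(\omega)$ and follow $\pi^0$ otherwise. This scheme is persuasive under $\hat\mu$, and its value is at least
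$$(1-\delta)(1-x)\operatorname{OPT}_h(\mu;Q)-H\xi=(1-\delta-\xi/\gamma)\operatorname{OPT}_h(\mu;Q)-H\xi.\qquad∎$$

The last ingredient is a routine adaptation of LSVI-UCB [10], proved in Appendix A.2.

**Lemma 9 (Known priors).** *Suppose an adaptive adversary chooses and reveals the initial state and the priors of each of at most $T$ episodes. Suppose the priors come from a fixed finite set $\mathcal M$ with $\log|\mathcal M|=O(d_\psi\log T)$. Then a deterministic learner using only persuasive policies has expected regret at most $R_0=\tilde O(d_\psi^{3/2}H^2\sqrt T)$.*

Our estimates come from sets of size at most $(T+1)^{|\Omega|}$ and $2T+1$ respectively, so the lemma applies.

*Proof of Theorems 1 and 2.* Persuasiveness is Lemma 7. The ideal expected number of closed episodes is at most $\Delta+H$, so Lemma 6 gives $N\le\Delta+H+1$.

Let $G_t$ indicate that episode $t$ stays open to the end. Let $V^t=V_1^*(s_1^t;C^t)$. Under the priors $\hat\mu^t$, let $\hat V^t$ be the optimal value and $\hat V_\pi^t$ the value of $\pi^t$. The variable $W=\sum_t(V^t-G_t\sum_hv_h^t)$ is a function of the log and satisfies $|W|\le HT$. Thus $\operatorname{Reg}\le\mathbb EW\le\tilde{\mathbb E}W+1$.

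In the ideal process, the probabilities of staying open are fixed at the start of the episode. Given $G_t=1$, the trajectory is therefore exactly that of $\pi^t$ under $\hat\mu^t$. Hence
$$\tilde{\mathbb E}W=\tilde{\mathbb E}\sum_t(V^t-\hat V^t)+\tilde{\mathbb E}\sum_t(1-G_t)\hat V^t+\tilde{\mathbb E}\sum_tG_t(\hat V^t-\hat V_\pi^t).$$

Apply Lemma 8 by backward induction on $h$, and then Lemma 5(iii). This bounds the first term by $H\Delta+2H^2T\eta/\gamma\le H\Delta+1$. The second term is at most $H(\Delta+H)$. The open episodes form a run of the learner against an adaptive adversary, so the third term is at most $R_0$. Altogether,
$$\operatorname{Reg}\le R_0+2H\Delta+H^2+2.\qquad∎$$

### 6.2 Proof of Theorem 4

**The instances.** Let $p=2p_0\le1/4$ and $\theta\in[0,1/4]$. We define priors $\mu_\theta$ and a function $g:\Omega\to\{-1,0,1\}$.

- *Tabular.* Take $\Omega=\{-1,0,1\}$ and $g(\omega)=\omega$. Let $\mu_0(0)=p$, $\mu_0(\pm1)=(1-p)/2$, and $\mu_\theta=(1+\theta g)\mu_0$.
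- *Gaussian.* Take $\mu_\theta=\mathcal N(\theta,1)$ and $g(\omega)=\operatorname{sign}(\omega)\mathbf 1\{|\omega|>b\}$, where $\mu_0([-b,b])=p$. Note that $b<0.32$.

In both cases, each value of $g$ has probability at least $p_0$, and
$$\mu_\theta(g=0)\le p,\qquad\mathbb E_0g=0,\qquad\mathbb E_\theta g\ge\theta/2,\qquad\operatorname{KL}(\mu_0\|\mu_\theta)\le\theta^2.$$
In the Gaussian case these claims use $\mu_\theta(g=0)\ge e^{-\theta^2/2}p$ and $\mathbb E_\theta g\ge2\theta\varphi(0.57)$, where $\varphi$ is the standard normal density.

The actions are $+$, $-$ and $\star$, and the sender's utility is $\mathbf 1\{a=\star\}$. Put $\kappa=2Dp/(1-p)\le\min\{1,6\gamma\}$. Let $\chi=2D$ where $g=0$, and $\chi=-\kappa$ elsewhere. The receiver's utilities are
$$u(\omega,\pm)=\frac{1\pm g(\omega)}2,\qquad u(\omega,\star)=\frac{1+\chi(\omega)}2 .$$
These instances are $(p_0,D)$-regular. Also $\mathbb E_\theta\chi\le0$, with equality at $\theta=0$.

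The context features cycle through the basis vectors $e_1,\dots,e_d$, and the family consists of the parameters $\theta e_i$. We evaluate the algorithm at the parameter $0$. There, always recommending $\star$ is persuasive, so $\operatorname{Reg}$ is the expected number of other recommendations.

Fix $i$ and consider the $n$ rounds with context $e_i$. Write $\mathbb P_\theta$ for the law under $\theta e_i$. Let $N_i$ and $R_i$ be the contributions of these rounds to $N$ and $\operatorname{Reg}$ under $\mathbb P_0$.

**What persuasiveness requires.** Put $z_t(\theta)=\mathbb E_\theta[\mathbf 1\{a_t=\star\}g(\omega_t)\mid\mathcal I_t]$. If (1) holds in round $t$ under $\mathbb P_\theta$, then comparing $\star$ with $+$ and $-$ gives
$$|z_t(\theta)|\le\mathbb E_\theta\chi-\mathbb E_\theta[\mathbf 1\{a_t\ne\star\}\chi\mid\mathcal I_t]\le\kappa\,\mathbb P_\theta(a_t\ne\star\mid\mathcal I_t).\tag{2}$$

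**What the log reveals.** Let $K_t$ be the KL divergence of the $\mathbb P_0$-law from the $\mathbb P_\theta$-law of round $t$'s entry (a record or a blank), given $\mathcal I_t$. The log is generated from the outcomes and independent coins. The chain rule and data processing therefore give
$$\mathbb E_0\sum_tK_t\le n\theta^2.\tag{3}$$

Let $f$ be a function of the entry with $|f|\le1$. Write the difference of the two conditional densities as
$$p_\theta-p_*=2\sqrt{p_*}(\sqrt{p_\theta}-\sqrt{p_*})+(\sqrt{p_\theta}-\sqrt{p_*})^2,$$
where $p_*$ is the density under $\mathbb P_0$. Since $\int(\sqrt{p_\theta}-\sqrt{p_*})^2\le K_t$, Cauchy–Schwarz gives, conditionally on $\mathcal I_t$,
$$|\mathbb E_\theta f-\mathbb E_0f|\le2\sqrt{K_t\,\mathbb E_0f^2}+K_t.\tag{4}$$
In particular, $\mathbb E_\theta f\le2\mathbb E_0f+2K_t$ when $f$ is an indicator.

Under $\mathbb P_0$ and given $\mathcal I_t$, let $\sigma_t$ be the probability of sealing, and let $r_t$ be the probability of publishing an action other than $\star$. Take $f=g(\omega_t)\mathbf 1\{\text{published},\,a_t\ne\star\}$. Then $\mathbb E_\theta g$ differs from $z_t(\theta)+\mathbb E_\theta[f\mid\mathcal I_t]$ by at most the conditional probability of sealing under $\mathbb P_\theta$. Subtracting the same relation at $0$ and using (4), we obtain
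$$\theta/2\le|z_t(\theta)|+|z_t(0)|+3\sigma_t+3K_t+2\sqrt{K_tr_t}.\tag{5}$$

**Part (a).** Take $\theta=1/(10\sqrt n)$. Pinsker's inequality gives $\operatorname{TV}(\mathbb P_0,\mathbb P_\theta)<0.08$. So with $\mathbb P_0$-probability at least $0.9$, (2) holds at both $0$ and $\theta$.

On this event, apply (4) to the indicator that the round is sealed or shows an action other than $\star$. This gives $|z_t(\theta)|+|z_t(0)|\le\kappa(3\sigma_t+3r_t+2K_t)$. Substitute into (5), sum over $t$ and take expectations. By (3) and Cauchy–Schwarz,
$$0.45\,n\theta\le6N_i+3\kappa R_i+5n\theta^2+2\theta\sqrt{nR_i}.$$
Thus $0.04\sqrt n\le6N_i+18\gamma R_i+0.2\sqrt{R_i}$. Summing over $i$,
$$0.04\sqrt{dT}\le6N+18\gamma\operatorname{Reg}+0.2\sqrt{d\operatorname{Reg}},$$
which proves (a).

**Part (b).** We now use (5) at the larger parameter $\Theta=\frac1{100}\sqrt{k/n}$. Logs that are typical under $\mathbb P_0$ can be rare under $\mathbb P_\Theta$, so persuasiveness under $\mathbb P_\Theta$ says nothing about them. Instead we extrapolate from parameters near $0$. The following lemma is proved in Appendix A.3.

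**Lemma 10 (Extrapolation).** *Under the hypotheses of (b), for each $t$ we have $|z_t(\Theta)|+|z_t(0)|\le\Theta/4$ with $\mathbb P_0$-probability at least $0.65$.*

Inserting this in (5) and summing as before gives
$$0.16\,n\Theta\le3N_i+3n\Theta^2+2\Theta\sqrt{nR_i}.$$
Since $\Theta\le0.01$, summing over $i$ yields $0.0013\sqrt{kdT}\le3N+0.02\sqrt{kd\operatorname{Reg}}$. This proves (b). ∎

## 7 Conclusion

In the settings studied here, the factor $1/(p_0D)$ is a cost of transparency. It survives the sealing of $c\sqrt T$ episodes, and it becomes polylogarithmic once the sender may seal a polylogarithmic factor more. Some regularity is still needed: when $D=0$, either the regret or the number of sealed episodes can be forced to be linear.

Our upper bounds are in expectation, and the adversary does not see sealed records. They use sufficient statistics, so they do not cover every noise law and link function allowed in [14]. We leave open the extension to those models, the optimal dependence on $H$, and the right power of $\log(1/\gamma)$ for Gaussian priors.

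## A Omitted Proofs

### A.1 Proof of Lemma 5

We drop the indices $t$ and $h$. Both excesses in (iii) are at most $1$, and they vanish when $\delta=1$.

**The urn.** Part (i) is trivial, and part (ii) follows from the exchangeability of an i.i.d. sample.

In the ideal process, $\hat\mu$ and $\nu$ are each the empirical distribution of at least $n_t$ independent draws from $\mu$. Let $x=\sqrt{3\iota/(n_tp_{\min})}$ and suppose $\delta=2x<1$. By the multiplicative Chernoff bound, both distributions lie between $(1-x)\mu$ and $(1+x)\mu$, except with probability $4|\Omega|e^{-\iota}=\eta$. On that event, $\nu\ge(1-2x)\hat\mu$ and $\hat\mu\ge(1-x)\mu$, which proves (iii). Summing $n_t^{-1/2}$ gives (iv).

**The Gaussian vault.** Part (i) holds because $\mathcal N(0,\eta^2I)$ and $\mathcal N(\eta^2\theta,\eta^2I)$ are within total variation $\eta/2$.

For (ii), put $m=\phi^\top\theta$. We have $X^+\sim\mathcal N(\Sigma^+\theta,\Sigma^+)$ and $\operatorname{Cov}(X^+,\omega)=\phi$. Given $X^+$, the outcome is therefore Gaussian with variance $1-\ell$ and mean
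$$m+\phi^\top(\Sigma^+)^{-1}(X^+-\Sigma^+\theta)=\tilde m .$$
Next, $\tilde m\sim\mathcal N(m,\ell)$, so $y\sim\mathcal N(m,2)$ and $\operatorname{Cov}(X^+,y)=\phi$. It follows that $\operatorname{Cov}(X',y)=0$, and these variables are jointly Gaussian. Finally, $X'$ has covariance $\Sigma^+-\frac12\phi\phi^\top=\Sigma^{t+1}$ and mean $\Sigma^{t+1}\theta$.

For (iii), we first show that, in the ideal process,
$$|\phi^\top\hat\theta-m|\le\beta w\quad\text{except with probability }2e^{-\iota}.\tag{6}$$
Given the earlier log, each $y^\tau$ is Gaussian with mean $(\phi^\tau)^\top\theta$ and variance $2$. So $\hat\theta$ is a ridge estimator with features $\phi^\tau/\sqrt2$, unit noise and regularization $\eta^2$. By [1, Theorem 2], with probability at least $1-e^{-\iota}$,
$$\|\hat\theta-\theta\|_{\Sigma^t}\le\eta+\sqrt{2\iota+\log\det(\Sigma^t/\eta^2)}\le\beta,$$
which gives (6). If the contexts are fixed, then $\phi^\top\hat\theta-m$ is Gaussian with variance at most $w^2$ and mean at most $\eta w$ in absolute value. So (6) holds with $\beta=1+r$.

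Since $\ell\le w^2$, we also have $|\tilde m-m|\le rw$ except with probability $2e^{-\iota}$. Outside these two events, $|\hat m-\tilde m|$ and $|\hat m-m|$ are both at most $\varepsilon$.

Now suppose $\delta=4r\varepsilon<1$. Let $|m_1-m_2|\le\varepsilon$ and $0\le\ell'\le\varepsilon^2/r^2$. At any $\omega$ with $|\omega-m_1|\le r$, the log density ratio of $\mathcal N(m_1,1)$ to $\mathcal N(m_2,1-\ell')$ is at most
$$\frac{\ell'r^2+2r\varepsilon+\varepsilon^2}{2(1-\ell')}\le4r\varepsilon=\delta .$$
Since $e^{-\delta}\ge1-\delta$, only the tails contribute to the excess:
$$\operatorname{ex}\big((1-\delta)\mathcal N(m_1,1),\mathcal N(m_2,1-\ell')\big)\le2e^{-\iota}.$$
Apply this with $(m_1,m_2,\ell')=(\hat m,\tilde m,\ell)$ and with $(m,\hat m,0)$. Both expectations in (iii) are at most $6e^{-\iota}=\eta$.

For (iv), the elliptical potential inequality gives
$$\sum_t\min\{1,w^2\}\le4\log\det(\Sigma^{T+1}/\eta^2)=O(d_\phi\iota).$$
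Also $\delta\le4r(\beta+r)\min\{1,w\}+8r/T$. Cauchy–Schwarz then gives $\Delta=O(Hr\beta\sqrt{d_\phi T\iota})$. Here $\beta=O(\sqrt{d_\phi\iota})$ in general, and $\beta=O(\sqrt\iota)$ for fixed contexts. ∎

### A.2 Proof of Lemma 9

Write $d=d_\psi$ and $L=\log(2dHT)$. In each episode, compute the following for $h=H,\dots,1$, starting from $V_{H+1}=0$.

- Let $\Gamma_h=I+\sum_\tau\psi_\tau\psi_\tau^\top$, summed over the past records of step $h$.
- Let $q_h=\Gamma_h^{-1}\sum_\tau\psi_\tau(v_\tau+V_{h+1}(s'_\tau))$, where $s'_\tau$ is the recorded next state.
- Let $Q_h$ be $\psi^\top q_h+\rho\|\psi\|_{\Gamma_h^{-1}}$ clipped to $[0,H-h+1]$, where $\rho=CdH\sqrt L$.
- Let $V_h=\operatorname{OPT}_h(\hat\mu_h;Q_h)$ for the revealed prior $\hat\mu_h$, and play a maximizer $\pi_h$.

We have $\|q_h\|\le HT$ and $\Gamma_h\succeq I$. Covering $q_h$ and $\Gamma_h^{-1}$ shows that the possible functions $Q_h$ have a $1/T$-net in the sup norm of log-size $O(d^2\log(\rho HT))$. The map $Q\mapsto\operatorname{OPT}_h(\hat\mu;Q)$ is monotone and $1$-Lipschitz in this norm. So the possible functions $V_h$ have a $1/T$-net whose size $J$ is at most $|\mathcal M|$ times as large.

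By [10, Lemma D.4], with probability at least $1-1/T$, simultaneously for all steps, episodes and such functions $V$,
$$\Big\|\sum_\tau\psi_\tau\big(V(s'_\tau)-P_hV(s_\tau,\omega_\tau,a_\tau)\big)\Big\|^2_{\Gamma_h^{-1}}\le4H^2\Big[\tfrac d2\log(1+T)+\log(JHT)\Big]+8 .$$
The ridge bias is at most $H\sqrt d\,\|\psi\|_{\Gamma_h^{-1}}$. For $C$ large enough, we get $|\psi^\top q_h-(v_h+P_hV_{h+1})|\le\rho\|\psi\|_{\Gamma_h^{-1}}$, and hence
$$0\le Q_h-(v_h+P_hV_{h+1})\le2\rho\|\psi\|_{\Gamma_h^{-1}}.$$

By the left inequality and monotonicity, $V_1$ is at least the optimal value. Unrolling the right inequality along $\pi$ bounds the episode's regret by $2\rho\,\mathbb E_\pi\sum_h\|\psi\|_{\Gamma_h^{-1}}$. For each $h$, the realized norms sum over episodes to at most $\sqrt{2dT\log(1+T)}$. The failure event contributes at most $H$, so $R_0=O(d^{3/2}H^2\sqrt T\,L)$. A shorter run can be padded to $T$ episodes, since each episode has nonnegative regret. ∎

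### A.3 Proof of Lemma 10

Let $L(\theta)$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$, which involves only the $n$ outcomes with context $e_i$. Expand $L(\theta)=\sum_jL_j\theta^j$. The coefficients are elementary symmetric polynomials in the tabular case and scaled Hermite polynomials in the Gaussian case. In both cases, $\mathbb E_0L_j^2\le n^j/j!$.

By Bayes' rule, $z_t(\theta)=A(\theta)/F(\theta)$, where
$$F(\theta)=\mathbb E_0[L(\theta)\mid\mathcal I_t],\qquad A(\theta)=\mathbb E_0[L(\theta)\mathbf 1\{a_t=\star\}g(\omega_t)\mid\mathcal I_t]=\sum_jA_j\theta^j .$$
We have $\mathbb E_0|A_j|\le\sqrt{n^j/j!}$, so $A$ is almost surely entire. Put $E=\sum_{j\ge k}|A_j|(2\Theta)^j$. Using $j!\ge(j/e)^j$,
$$\mathbb E_0E\le\sum_{j\ge k}(0.02\sqrt e)^j\le2\cdot30^{-k}.$$
Also $\mathbb E_0F(\theta)=1$. By Jensen's inequality, $\mathbb E_0[1/F(\Theta)]\le\mathbb E_0[1/L(\Theta)]\le e^{2n\Theta^2}\le2^k$.

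Consider the $2k$ nodes $x_j=j/(200k\sqrt n)$ for $1\le j\le2k$, all of which lie in $[0,\Theta]$. Call a node *good* if $|z_t(x_j)|\le\kappa$. Since $\operatorname{TV}(\mathbb P_0,\mathbb P_{x_j})\le0.01$, inequality (2) shows that each node is good with $\mathbb P_0$-probability at least $0.98$.

By (2), Markov's inequality and union bounds, the following events have at most the stated failure probabilities under $\mathbb P_0$.

| Event | Failure probability |
|---|---|
| $\lvert z_t(0)\rvert\le\kappa$ | $0.01$ |
| at least $k$ nodes are good | $0.04$ |
| $F(x_j)\le20k$ for all $j$ | $0.1$ |
| $1/F(\Theta)\le10\cdot2^k$ | $0.1$ |
| $E\le20\cdot30^{-k}$ | $0.1$ |

So all five hold with probability at least $0.65$. On this event, let $\Pi$ be the polynomial of degree less than $k$ that interpolates $A$ at $k$ good nodes. At these nodes $|A|\le20k\kappa$. The ratio of $\Theta$ to the node spacing is $2k^{3/2}$, so Lagrange's formula gives
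$$|\Pi(\Theta)|\le20k^2\kappa\,(2k^{3/2})^{k-1}.$$
The interpolation remainder satisfies
$$|A(\Theta)-\Pi(\Theta)|\le\frac{\Theta^k}{k!}\max_{[0,\Theta]}|A^{(k)}|\le\sum_{j\ge k}\binom jk|A_j|\Theta^j\le E .$$

Using $\kappa\le6(10k)^{-2k}$, we conclude that
$$|z_t(\Theta)|+|z_t(0)|\le600\cdot25^{-k}+200\cdot15^{-k}+\kappa\le806\cdot15^{-k}.$$
Since $k\ge\log n$ and $n\ge1000$, this is at most $806\,n^{-2.7}\le\Theta/4$. ∎

### A.4 Proof of Corollary 3

Write $f(z)=\frac12+\frac12\tanh(z/2)=\sum_jc_jz^j$. Then $\sum_j|c_j|z^j=\frac12+\frac12\tan(z/2)$, which is below $1$ at $z=1$ and below $2$ at $z=2$. Truncating the series at degree $k=\lceil\log_2(2/\eta)\rceil$ therefore changes $f$ by at most $\eta$ on $[-1,1]$.

The truncated mean is the inner product of
$$\big(\sqrt{|c_j|}\,\phi^{\otimes j}\big)_{j\le k}\qquad\text{and}\qquad\big(\operatorname{sign}(c_j)\sqrt{|c_j|}\,\theta^{\otimes j}\big)_{j\le k}.$$
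Both vectors have norm at most $1$ and lie in a space of symmetric tensors of dimension $\binom{d_\phi+k}{d_\phi}$.

Run Algorithm 1 with these features, and define the ideal process using the truncated means. Replacing true means by truncated ones costs at most $\eta/2$ in total variation per step. The distance in Lemma 6 is then at most $H\eta+\frac32HT\eta\le2HT\eta$, so that lemma still holds. The second bound in Lemma 5(iii) holds for the true prior, because the term $2/T$ in $\varepsilon$ covers both the rounding error and the truncation error. The rest of Section 6.1 is unchanged. ∎
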